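# Time Asymmetry and Topology Learning in Networks of Nonlinear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear flow network, the phase of the multivariate Wiener filter separates true links from spurious ones. An arbitrarily weak nonlinearity can make this test accept a false link. This article shows that the test has an exact nonlinear counterpart, which allows unknown flow laws, unknown colored inputs and algebraic loops. In the conditional density of the present given the past and the future, non-neighbors interact equally at lags $\tau$ and $-\tau$. This holds along every constant path, and along every path if the inputs are Gaussian. In the Gaussian case every nonlinear link between dynamic nodes breaks the symmetry. For stable networks of bounded degree on $n$ nodes, links of fixed strength are then learned nonparametrically from $O(\log n)$ samples.

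## 1. Introduction

Buildings, power grids and pipelines consist of storage elements that exchange flows. Their topology often has to be inferred from ambient fluctuations, since the inputs can be neither measured nor chosen.

For linear dynamics this problem is well studied. Multivariate Wiener filters recover the moral graph, which joins neighbors and also nodes with a common child [2]. Talukdar et al. [1] showed that in flow networks the filters of the extra pairs have phase $\pi$, so these pairs can be pruned. Doddi et al. [3] proved a logarithmic sample bound for a version of this test. Other spectral methods use minimum phase factorization [4] or known input spectra [5].

Nonlinear methods rely on different assumptions. Directed information graphs [6] require strict causality, which the bilinear discretization of [1] destroys. Additive noise methods allow instantaneous effects, but take them to be acyclic and the noise to be white [7,8]. The identifiability theory for cyclic models in [9] concerns two variables and independent samples. The recent online estimator [10] assumes noise that is independent over time.

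One experiment in [1] applies the phase test to a nonlinear building simulator, although the theory there is linear. This suggests a question: *is the phase signature an accident of linearity, or does it have an exact form for nonlinear flows?*

*Our Contribution:* We replace the Wiener filter by the *lag response*, a mixed derivative of the conditional log-density of one sample given all the others.

- Along any constant path, the lag response reproduces the structure found in [1] for the linearized network. The noise need not be small or Gaussian (Theorem 2).
- For Gaussian inputs, the time asymmetry of the lag response vanishes between non-neighbors. Between nodes with memory, it misses only linear links that satisfy the balance condition of [1] (Theorem 3).
- Under the bilinear discretization, Gaussian inputs and a gain condition, the directed graph is determined without exceptions (Theorem 4).
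- For Gaussian inputs and bounded degree, a polynomial time algorithm that does not know the flow laws needs $O(\log n)$ samples (Theorem 5).

Several ingredients are borrowed. Mixed derivatives of log-densities are used for conditional independence in [11], for causal ordering in [8], and across time lags in nonlinear source separation [12]. The estimator uses score matching [13]. Comparing a path with its reversal under colored Gaussian noise is standard in stochastic thermodynamics [14]. To our knowledge, this comparison has not been used to separate links from spouses in a nonlinear network.

Section 2 gives the model and Section 3 constructs the lag response. Section 4 treats exact reconstruction, Section 5 treats finite data, and Section 6 concludes.

## 2. Preliminaries

The measured series $x(t)\in\mathbb R^n$, $t\in\mathbb Z$, obeys

$$x_k(t)=\sum_{s\ge0}h_k(s)\,F_k(x(t-s))+e_k(t),\qquad k=1,\dots,n.\tag{1}$$

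We write $H_k(\omega)=\sum_s h_k(s)e^{-\hat j\omega s}$, and similarly for other filters. Causal sequences are zero at negative times. The model of [1] has this form, with $F_k$ linear and $H_k=1/S_k$. Here $F_k$ may depend on $x_k$ and need not be a sum of pairwise terms. Since $h_k(0)$ may be nonzero, (1) can contain algebraic loops.

We assume the following throughout.

**(A1) Well posedness.** Each $h_k$ is absolutely summable. The map $F$ is $C^2$ with bounded first derivatives. The map $T(\xi)=\xi-h(0)F(\xi)$, where $h(0)=\operatorname{diag}(h_k(0))$, is a diffeomorphism of $\mathbb R^n$.

**(A2) Colored inputs.** There are causal, absolutely summable filters $l_k$, with inverses of the same kind, such that the variables $\nu_k(t)=(l_k*e_k)(t)$ are independent over $k$ and $t$. Each $\nu_k(t)$ has finite variance and density $e^{-\psi_k}$, where $\psi_k''$ is continuous and bounded.

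**(A3) Stability.** The pair $(x,e)$ is stationary with finite variance, and $x(t)$ is a function of $\{e(s)\}_{s\le t}$.

We call the inputs *Gaussian* if every $\nu_k(t)$ is standard normal. Their spectra are then $\Phi_{e_k}=|L_k|^{-2}$. By the Wiener–Lévy theorem, this covers all independent centered Gaussian inputs with absolutely summable covariances and positive spectra.

**Graphical Representation:** A node $j\ne k$ is a *parent* of $k$ if $\partial_jF_k\not\equiv0$. This defines the generative graph. Forgetting directions gives the *topology*, whose edges we call links. Non-neighbors with a common child are *strict spouses*. A link $\{i,j\}$ is *linear* if $\partial_jF_i$ and $\partial_iF_j$ are both constant. Node $k$ *has memory* if $h_k(s)\neq0$ for some $s\ge1$.

**Lemma 1.** *The diffeomorphism property in (A1) holds, and there is a unique solution satisfying (A3), if*

$$\max_k\sup_\omega|H_k(\omega)|\cdot\sup_\xi\|DF(\xi)\|_2\le\varrho<1.\tag{2}$$

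**Proof.** Since $|h_k(0)|\le\sup|H_k|$, the map $T$ is the identity minus a smooth contraction. Give processes jointly stationary with $e$ the norm $(\mathbb E|y(0)|^2)^{1/2}$. By the spectral representation, $y\mapsto h*F(y)+e$ contracts this norm by the factor $\varrho$. Its iterates from $y=0$ are causal and converge to the unique solution. ∎

**Nonlinear flow networks.** Consider

$$c_k\dot x_k=-\mu_kx_k+\sum_jf_{kj}(x_j-x_k)+p_k,\qquad c_k,\mu_k>0.\tag{3}$$

The flow laws are smooth and nondecreasing, have bounded slopes, and conserve flow: $f_{kj}(a)=-f_{jk}(-a)$. Apply the bilinear (trapezoidal) rule with step $\Delta t$, averaging $p_k$ over each step. For any $\lambda>0$ the result is (1) with

$$F_k(\xi)=(\lambda-\mu_k)\xi_k+\sum_jf_{kj}(\xi_j-\xi_k),\qquad H_k(\omega)=\Big(\lambda+\hat j\,\frac{2c_k}{\Delta t}\tan\frac\omega2\Big)^{-1}.$$

Here $DF$ is $\operatorname{diag}(\lambda-\mu_k)$ minus a bounded symmetric Laplacian. For large $\lambda$ we have $\|DF\|_2\le\lambda-\min_k\mu_k$, so (2) holds. Every node has memory, and $H_k(\pi)=0$.

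## 3. Topology Learning

The task is to find the topology from the law of $x$, with $F$, $h_k$, $l_k$ and $\psi_k$ all unknown.

### 3.1 Failure of Linear Wiener Filtering

Let $x_1$ be standard Gaussian white noise, and let $F_2=F_3=x_1+\epsilon\sin x_1$ with $0<\epsilon<1$. The links are $\{1,2\}$ and $\{1,3\}$. Write $F_2=\beta x_1+\zeta$, where $\zeta$ is white, uncorrelated with $x_1$, and of variance $v>0$. The multivariate Wiener filter from node 3 to node 2 is

$$W_{23}=\frac{vH_2\overline{H_3}}{v|H_3|^2+\Phi_{e_3}}.$$

If $H_2(0),H_3(0)>0$, its phase at $\omega=0$ is zero. The test of [1] therefore keeps the false link $\{2,3\}$.

In general no other use of the spectrum can repair this. If $H_2=1$ and $e_2$ is white with variance $v$, then

$$x_2=\beta x_1+[\zeta+e_2],\qquad x_3=h_3*\tfrac12(\beta x_1+x_2)+\big[h_3*\tfrac12(\zeta-e_2)+e_3\big].$$

The two bracketed terms and $x_1$ are mutually uncorrelated at all lags. Hence $x$ has exactly the spectrum of a linear network on a triangle.

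### 3.2 The Lag Response

Put $g_k=l_k*h_k$. For a path $y$ define

$$\nu_k(t;y)=\sum_{s\ge0}\big[l_k(s)y_k(t-s)-g_k(s)F_k(y(t-s))\big],$$

so that $\nu_k(t;x)=\nu_k(t)$. For a finite set $I\subset\mathbb Z$, let $y^I$ be $y$ with its entries on $I$ set to zero, and put

$$\Pi_I(y)=\prod_{t\in I}|\det DT(y(t))|\;\exp\Big(-\sum_{k,t}\big[\psi_k(\nu_k(t;y))-\psi_k(\nu_k(t;y^I))\big]\Big).\tag{4}$$

**Definition 1.** The *score* of node $i$ and its *lag response* to node $j$ are

$$u_i(y)=\frac{\partial\log\Pi_{\{0\}}(y)}{\partial y_i(0)},\qquad M_{ij}(\tau;y)=\frac{\partial u_i(y)}{\partial y_j(\tau)}\quad(\tau\ne0).$$

The next theorem shows that these quantities are observable.

**Theorem 1.** *Given $\{x(t)\}_{t\notin I}$, the variables $\{x(t)\}_{t\in I}$ have a density proportional to $\Pi_I$. Two models with the same law of $x$ have the same scores and lag responses on every bounded path.*

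**Proof.** By (1), (A2) and (A3), the pasts of $x$ and $\nu$ generate the same $\sigma$-field. Given the past, $\nu_k(t)$ equals $l_k(0)T_k(x(t))$ plus a known quantity, and $l_k(0)\ne0$. Thus $x(t)$ has conditional density

$$|\det DT(x(t))|\prod_k|l_k(0)|e^{-\psi_k(\nu_k(t))}.$$

Multiply these densities for $\min I\le t\le t_1$, where $t_1\ge\max I$. Given $\{x(t):t\le t_1,\ t\notin I\}$, the block then has density proportional to (4) with the sum stopped at $t_1$.

Let $m(t)=\sum_k(|l_k(t)|+|g_k(t)|)$. As the block ranges over a bounded set, the $t$-th term in (4) is at most $C(1+|\nu(t)|)\sum_{s\in I}m(t-s)$ in absolute value, with $C$ almost surely finite. The series therefore converges locally uniformly, almost surely.

Let $P$ be the conditional law of the block given all other times. Letting $t_1\to\infty$, martingale convergence gives

$$P(Q)\int_{Q'}\Pi_I=P(Q')\int_Q\Pi_I$$

for all bounded rational boxes $Q,Q'$. This proves the first claim.

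For the second claim, fix $\xi$ and consider the logarithm of the ratio of the values of $\Pi_{\{0\}}$ at $y(0)=\xi$ and $y(0)=0$. Since $\psi_k''$ is bounded, this is Lipschitz in the remaining entries for the norm $\sum_s\bar m(s)|y(s)|$, where $\bar m(s)=\sum_tm(t)m(t-s)$ is summable. For two models with the same law, the two log-ratios agree at almost every sample path. After adding their weights $\bar m$, it suffices to show that $x$ comes arbitrarily close to any bounded path $y$ with positive probability.

For large $t_1$, the tail $\sum_{|s|>t_1}\bar m(s)|x(s)-y(s)|$ is small with positive probability. By the first claim, each $x(s)$ has a positive density given all other times. We may therefore also require $x(s)$ to be near $y(s)$, for one $|s|\le t_1$ after another, and keep the probability positive. ∎

The same bounds justify termwise differentiation of (4). Put

$$J_i=\partial_i\log|\det DT|,\qquad a_{ki}(t;\xi)=l_k(t)\delta_{ki}-g_k(t)\,\partial_iF_k(\xi).$$

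Then

$$u_i(y)=J_i(y(0))-\sum_{k,t}\psi_k'(\nu_k(t;y))\,a_{ki}(t;y(0)),\tag{5}$$

$$M_{ij}(\tau;y)=-\sum_{k,t}\psi_k''(\nu_k(t;y))\,a_{ki}(t;y(0))\,a_{kj}(t-\tau;y(\tau)).\tag{6}$$

The term $J_i$ comes from the algebraic loops and may involve the whole network. It depends on one instant only, so it is absent from (6).

## 4. Exact Reconstruction of the Topology

Define

$$q_k(\tau)=\sum_tl_k(t)l_k(t-\tau),\qquad r_k(\tau)=\sum_tg_k(t)g_k(t-\tau),\qquad \kappa_k(\tau)=\sum_tl_k(t)g_k(t-\tau),$$

and $\gamma_k(\tau)=\kappa_k(\tau)-\kappa_k(-\tau)$. The sequences $q_k$ and $r_k$ are even, and

$$\sum_\tau\gamma_k(\tau)e^{\hat j\omega\tau}=2\hat j\,|L_k(\omega)|^2\operatorname{Im}H_k(\omega).\tag{7}$$

As $L_k$ has no zeros, $\gamma_k\not\equiv0$ exactly when node $k$ has memory.

We first allow any input law. For $\xi\in\mathbb R^n$, let $\bar\xi$ be the constant path with value $\xi$, and put

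$$\sigma_k(\xi)=\psi_k''\big(L_k(0)[\xi_k-H_k(0)F_k(\xi)]\big),$$

$$A(\omega;\xi)=\operatorname{diag}(L_k)\big(I-\operatorname{diag}(H_k)DF(\xi)\big),\qquad K(\omega;\xi)=A^*\operatorname{diag}(\sigma_k)A.$$

For a linear Gaussian network, $K$ is the inverse spectrum of $x$ and the Wiener filters are $W_{ij}=-K_{ij}/K_{ii}$.

**Theorem 2.** *Let $\tau\ne0$ and $\xi\in\mathbb R^n$.*

*(a) The matrix $-M(\tau;\bar\xi)$ is the coefficient of $e^{\hat j\omega\tau}$ in $K(\omega;\xi)$.*

*(b) For $i\ne j$,*

$$M_{ij}(\tau;\bar\xi)-M_{ij}(-\tau;\bar\xi)=\sigma_i(\xi)\gamma_i(\tau)\,\partial_jF_i(\xi)-\sigma_j(\xi)\gamma_j(\tau)\,\partial_iF_j(\xi).\tag{8}$$

*In particular, this vanishes for non-neighbors.*

*(c) Suppose that (2) holds, that $i$ and $j$ have memory, and that $\partial_jF_i=\partial_iF_j>0$ everywhere. If (8) vanishes for all $\tau$ and $\xi$, then $e_i$ and $e_j$ are both Gaussian processes.*

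**Proof.** On a constant path, $\psi_k''(\nu_k(t;\bar\xi))=\sigma_k(\xi)$ for all $t$. Thus (6) is a sum of correlations of the sequences $a_{ki}(\cdot\,;\xi)$, whose frequency responses are the entries of $A$. This proves (a).

For $i\ne j$, expanding (6) gives

$$M_{ij}(\tau;\bar\xi)=\sigma_i\kappa_i(\tau)\partial_jF_i+\sigma_j\kappa_j(-\tau)\partial_iF_j-\sum_k\sigma_kr_k(\tau)\,\partial_iF_k\,\partial_jF_k.$$

The last sum contains all spouse contributions and is even in $\tau$. This proves (b).

Under (2), the map $\xi\mapsto\xi-\operatorname{diag}(H_k(0))F(\xi)$ is onto. So in (c) we have $\psi_i''(a)\gamma_i(\tau)=\psi_j''(b)\gamma_j(\tau)$ for all $a,b,\tau$. Since $\gamma_i,\gamma_j\not\equiv0$, both second derivatives are constant. ∎

**Remark 1.** If all $H_k(\pi)=0$, then $K(\pi;\xi)$ is diagonal. For $i\ne j$, part (a) then gives

$$\sum_{\tau\ne0}M_{ij}(\tau;\bar\xi)\big(e^{\hat j\omega\tau}-(-1)^\tau\big)=-K_{ij}(\omega;\xi).$$

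For strict spouses the right side is $-\sum_k\sigma_k|L_kH_k|^2\partial_iF_k\,\partial_jF_k$. In the flow network (3) with log-concave innovations, this has phase $\pi$ wherever it is nonzero. The signature of [1] thus holds exactly at every operating point.

For Gaussian inputs the symmetry extends to all paths, which gives a stronger test.

**Theorem 3.** *Let the inputs be Gaussian. Then $M_{ij}(\tau;y)$ depends on $y$ only through $\xi=y(0)$ and $\eta=y(\tau)$. For $i\ne j$, the time asymmetry*

$$\Gamma_{ij}(\tau;\xi,\eta):=M_{ij}(\tau;\xi,\eta)-M_{ij}(-\tau;\xi,\eta)$$

*satisfies*

$$\Gamma_{ij}(\tau;\xi,\eta)=\gamma_i(\tau)\,\partial_jF_i(\eta)-\gamma_j(\tau)\,\partial_iF_j(\xi).\tag{9}$$

*It vanishes for non-neighbors. On a link between nodes with memory, it vanishes identically if and only if the link is linear and its slopes $b_{ij}=\partial_jF_i$ and $b_{ji}=\partial_iF_j$ satisfy*

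$$b_{ij}\frac{\operatorname{Im}H_i(\omega)}{\Phi_{e_i}(\omega)}=b_{ji}\frac{\operatorname{Im}H_j(\omega)}{\Phi_{e_j}(\omega)}\quad\text{for all }\omega.\tag{10}$$

**Proof.** With $\psi_k'(a)=a$, formula (5) becomes

$$u_i(y)=J_i(y(0))+\sum_{\tau\in\mathbb Z}U_{i,\tau}(y(0),y(\tau)),\tag{11}$$

where

$$U_{i,\tau}(\xi,\eta)=-q_i(\tau)\eta_i+\kappa_i(\tau)F_i(\eta)+\sum_k\partial_iF_k(\xi)\big[\kappa_k(-\tau)\eta_k-r_k(\tau)F_k(\eta)\big].$$

Hence $M_{ij}=\partial U_{i,\tau}/\partial\eta_j$. Since $q_i$ and $r_k$ are even,

$$U_{i,\tau}-U_{i,-\tau}=\gamma_i(\tau)F_i(\eta)-\sum_k\gamma_k(\tau)\,\partial_iF_k(\xi)\,\eta_k.$$

Differentiating in $\eta_j$ gives (9).

Suppose that (9) vanishes identically. Choose $\tau$ with $\gamma_i(\tau)\neq0$, fix $\xi$, and vary $\eta$. This shows that $\partial_jF_i$ is constant. In the same way $\partial_iF_j$ is constant. For constant slopes, (9) vanishes exactly when $b_{ij}\gamma_i=b_{ji}\gamma_j$. By (7), this is (10). ∎

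**Corollary 1.** *In the discretized network (3) with Gaussian inputs, suppose that no link has an affine flow law. Then $\{i,j\}$ is a link if and only if $\Gamma_{ij}\not\equiv0$, whatever the capacities and the input spectra.*

**Remark 2.** Condition (10) is the imaginary-part condition in the description of the pathological cases in [1]. For example, take three identical nodes in (3), with identical input spectra, $\mu<1/2$, and linear conductances $1,3,3$. The Wiener filter of the weak link $\{1,2\}$ is a positive multiple of $2(4+\mu)-9<0$, so the test of [1] prunes it. If its flow law is $a+\epsilon\sin a$ instead, then

$$\Gamma_{12}=\epsilon\gamma_1(\tau)\big[\cos(\eta_2-\eta_1)-\cos(\xi_2-\xi_1)\big]\not\equiv0.$$

**Remark 3.** Theorem 3 needs Gaussian inputs. Let $x_3(t)=x_1(t-1)+x_2(t-1)+e_3(t)$, with $F_1=F_2=0$, $l_3=(1,-a)$ and $0<a<1$. Then (6) gives $M_{12}(1;y)=a\psi_3''(\nu_3(2;y))$. This depends on $y_3(2)$ unless $\psi_3''$ is constant.

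**Interpretation for Physical Flow Networks.** Formally, the log-density of a path is $-\frac12\sum\nu_k(t)^2$ plus single-instant terms. Spouses meet in the square of the total inflow at their common child. That square is a stationary quadratic form in one scalar signal, so time reversal leaves it unchanged. Only the product of a node's state with its own inflow changes, and this product ties the node to its neighbors.

Under the bilinear discretization, the links that satisfy (10) can be recovered too. The last step of the proof uses uniqueness of minimum phase factors, as [4] does for linear networks.

**Theorem 4.** *Consider models with Gaussian inputs that satisfy (2), with $H_k\not\equiv0$ and $H_k(\pi)=0$ for all $k$. Among these, the law of $x$ determines the directed generative graph. It also determines the functions $\partial_jF_k$, $j\ne k$, up to one nonzero factor for each $k$.*

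**Proof.** Since $H_k(\pi)=0$, the alternating sums of $\kappa_k$ and $r_k$ vanish. Therefore

$$\sum_\tau(-1)^\tau U_{i,\tau}(\xi,\eta)=-|L_i(\pi)|^2\eta_i.$$

Let $y$ equal $\xi$ at even times and $0$ at odd times. By (11),

$$2u_i(y)-u_i(\bar\xi)=-|L_i(\pi)|^2\xi_i+J_i(\xi)+2\sum_{\tau\text{ odd}}U_{i,\tau}(\xi,0).$$

The last sum is bounded in $\xi$. By (2), $J_i$ is the $i$-th derivative of a bounded function. Integrate along the $i$-th axis from $0$ to $b$, divide by $b^2/2$, and let $b\to\infty$. The limit is $-|L_i(\pi)|^2$. So the law determines $K(\pi;\xi)=\operatorname{diag}(|L_k(\pi)|^2)$. With Theorem 2(a), it determines all of $K(\omega;\xi)=A^*A$.

Let $\tilde A$ belong to a second model with the same law. As functions of $e^{-\hat j\omega}$, both $A$ and $\tilde A$ extend analytically to the unit disc. By (A2) and (2), they are continuous and invertible on its closure.

The matrix $V=\tilde AA^{-1}$ is unitary on the circle. Thus $V$ and $V^*=V^{-1}$ both have only nonnegative powers of $e^{-\hat j\omega}$, so $V$ is constant. At $\omega=\pi$ it equals $\operatorname{diag}(\tilde L_k(\pi)/L_k(\pi))$, which does not depend on $\xi$. The off-diagonal entries of $\tilde A=VA$ give

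$$\tilde L_k\tilde H_k\,\partial_j\tilde F_k(\xi)=V_{kk}L_kH_k\,\partial_jF_k(\xi).$$

The product $H_k\tilde H_k$ is not identically zero, by analyticity. Evaluating at a frequency where it is nonzero completes the proof. ∎

## 5. Learning from Finitely Many Samples

Let $\mathcal N(d,B,\varrho)$ be the class of networks with Gaussian inputs that satisfy (2) and the following bounds:

- Each node has at most $d$ neighbors.
- $\Phi_{e_k}\le B$, and $|h_k(t)|,|l_k(t)|\le B\varrho^t$.
- $\mathbb Ex_k(0)$, $F_k(0)$ and the partial derivatives of $F_k$ of orders one to three are at most $B$ in absolute value.

Fix $R\ge1$. The *strength* of a link is the supremum of $|\Gamma_{ij}(\tau;\xi,\eta)|$ over $1\le\tau\le R$ and $\xi,\eta\in[-R,R]^n$.

Guided by (11), we fit the score within a finite family $\mathcal F$ of functions

$$f(y)=v(y_{S_0}(0))+\sum_{0<|\tau|\le\Lambda}f_\tau(y_S(0),y_S(\tau)),\qquad |S|\le s:=1+d^2,\tag{12}$$

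where $S_0$ and $S$ are sets of nodes. Derivatives are replaced by averaged differences with step $\theta\le1$:

$$D_j\phi(\xi,\eta)=\theta^{-1}\,\mathbb E\big[\phi(\xi+\theta Y,\eta+\theta Y'+\theta\mathbf e_j)-\phi(\xi+\theta Y,\eta+\theta Y')\big].$$

Here $Y,Y'$ are independent and uniform on $[0,1]^n$, and $\mathbf e_j$ is the $j$-th unit vector.

> **Algorithm 1: Topology Learning using Time Asymmetry**
>
> **Input:** samples $x(1),\dots,x(N)$, family $\mathcal F$, step $\theta$, range $R$, threshold $\delta$.
>
> **Output:** a set of links.
>
> For each node $i$:
> 1. Choose $f\in\mathcal F$ minimizing the average of $f^2+2\,\partial f/\partial y_i(0)$ over all data windows of length $2\Lambda+1$.
> 2. For $j\neq i$, put $\hat\Gamma_{ij}(\tau;\cdot,\cdot)=D_j(f_\tau-f_{-\tau})$.
> 3. Report $\{i,j\}$ if $|\hat\Gamma_{ij}(\tau;\xi,\eta)|>\delta/2$ for some $1\le\tau\le R$ and some $\xi,\eta$ with coordinates in $\theta\mathbb Z\cap[-R,R]$. Only coordinates in $S$ need to be varied.

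**Theorem 5.** *For all $d,B,\varrho,R$ and $\delta>0$ there are constants $C,\theta$, and for each $n\ge2$ a family $\mathcal F$ of size at most $Cn^C$, with the following property. Let the network lie in $\mathcal N(d,B,\varrho)$, let $0<\alpha<1$, and let $N\ge C\log(n/\alpha)$. With probability at least $1-\alpha$, Algorithm 1 reports no false link and reports every link of strength at least $\delta$.*

**Proof.** All constants below are independent of $n$ and of the network.

*Step 1: concentration.* We use the Gaussian concentration inequality [15, Section 4.5]. Suppose a measurable function $\Psi$ of countably many independent standard normal variables changes by at most $\|a\|_2$ under every shift $a\in\ell^2$. Then $\mathbb P(|\Psi-\mathbb E\Psi|>b)\le2e^{-cb^2}$ for an absolute constant $c>0$.

Shifting $\nu$ by $a$ shifts $e$ by at most $\sqrt B\|a\|_2$ in $\ell^2$. By (2), it shifts each iterate in Lemma 1 by at most $\sqrt B\|a\|_2/(1-\varrho)$. The iterates converge to $x$ in mean square. Hence the inequality holds, with another $c$, for every 1-Lipschitz function of finitely many $x_k(t)$. In particular, $\mathbb Ex_k(t)^4\le C$.

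*Step 2: the family.* Let $\mathcal B_i$ be the set of nodes within two hops of $i$, so that $|\mathcal B_i|\le s$. The function $U_{i,\tau}$ involves only coordinates in $\mathcal B_i$. It and its derivatives of orders one and two are bounded by

$$C\varrho^{|\tau|/2}\Big(1+\sum_{k\in\mathcal B_i}|\eta_k|\Big).\tag{13}$$

Also,

$$J_i=-\sum_{p\ge0}\operatorname{tr}\big[(h(0)DF)^p\,h(0)\,\partial_iDF\big].$$

The matrix $\partial_iDF$ has at most $(d+1)^2$ nonzero entries. So the $p$-th term is bounded by $C\varrho^p$. It involves only nodes within $p+2$ hops of $i$, and its Lipschitz constant is bounded in terms of $p,d,B$.

Fix $\varepsilon>0$. Truncate this series, and truncate (11) at a lag $\Lambda\ge R$, with total $L^2$ error at most $\varepsilon/2$. Absorb $U_{i,0}$ into the single-instant term.

A bounded number of functions remain, each of boundedly many variables. They grow at most linearly and are Lipschitz on bounded sets, uniformly over the class. By the fourth moment bound they can be cut off outside a fixed cube with small error. By the Arzelà–Ascoli theorem, one finite list of smooth compactly supported functions approximates all the cut-off functions uniformly. Choose the cube and the list so that these two operations cost at most $\varepsilon/2$ in $L^2$.

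Let $\mathcal F$ consist of all functions (12) built from this list, with every choice of nodes as arguments. Then $|\mathcal F|\le Cn^C$, and for each $i$ some $f\in\mathcal F$ satisfies $\|f-u_i\|_{L^2}\le\varepsilon$.

*Step 3: score matching.* Integration by parts against the conditional density of Theorem 1 gives $\mathbb E[fu_i]=-\mathbb E[\partial f/\partial y_i(0)]$. Therefore

$$\mathbb E\big[f^2+2\,\partial f/\partial y_i(0)\big]=\|f-u_i\|_{L^2}^2-\|u_i\|_{L^2}^2.$$

The empirical average in Algorithm 1 is a $C/\sqrt{N-2\Lambda}$-Lipschitz function of the data. Apply Step 1 and a union bound over $i$ and $f$. For $N\ge C\log(n/\alpha)$, all averages are within $\varepsilon^2$ of their means with probability at least $1-\alpha$. On this event, every selected $f$ satisfies

$$\|f-u_i\|_{L^2}^2\le3\varepsilon^2.\tag{14}$$

*Step 4: pointwise error.* Fix $f\in\mathcal F$ and $0<|\tau|\le R$, and put $S'=S\cup\mathcal B_i$. Call the variables $x_k(0),x_k(\tau)$ with $k\in S'$ the block, and condition on all other variables. Define

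$$Z=\sum_{k\in S''}\sum_t\big(\varrho^{|t|/2}+\varrho^{|t-\tau|/2}\big)|x_k(t)|,\qquad S''=\bigcup_{k\in S'}\mathcal B_k.$$

Its mean is bounded. Take a constant $z\ge\max(4\,\mathbb EZ,R+2)$. By Markov's inequality, the event

$$\mathcal E=\{\mathbb P(Z\le z\mid\text{other variables})\ge\tfrac12\}$$

has probability at least $1/2$.

On $\mathcal E$, the other variables contribute at most $z$ to $Z$. Also, the block lies in $Q=[-z,z]^{2|S'|}$ with conditional probability at least $1/2$. By Theorem 1 with $I=\{0,\tau\}$, the logarithmic derivatives of the block's conditional density are scores at times $0$ and $\tau$. By Step 2 they are bounded by $C(1+Z)$, and hence by a constant on $Q$. On $\mathcal E$, the conditional density is therefore at least some $c_0>0$ throughout $Q$. The constant $c_0$ does not depend on $\varepsilon$ or $\mathcal F$.

As a function of the block $(\xi,\eta)$, the difference $f-u_i$ equals $f_\tau-U_{i,\tau}$ plus a function of $\xi$ alone. The operator $D_j$ annihilates the latter. It also annihilates $f_\tau-U_{i,\tau}$ if $j\notin S'$. For $j\in S'$ and $\xi,\eta\in[-R,R]^n$, the Cauchy–Schwarz inequality gives, on $\mathcal E$,

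$$|D_j(f_\tau-U_{i,\tau})(\xi,\eta)|^2\le4\theta^{-2-4s}\int_Q(f-u_i)^2\le\frac{4\theta^{-2-4s}}{c_0}\,\mathbb E\big[(f-u_i)^2\mid\text{other variables}\big].$$

The left side is deterministic. Averaging over $\mathcal E$ bounds it by $8c_0^{-1}\theta^{-2-4s}\|f-u_i\|_{L^2}^2$. Moreover, $|D_jU_{i,\tau}-M_{ij}|\le C\theta$ by (13). With (14), the selected function satisfies

$$|\hat\Gamma_{ij}-\Gamma_{ij}|\le C_1\theta+C_2\theta^{-1-2s}\varepsilon$$

on the test range, where $C_1,C_2$ depend on neither $\theta$ nor $\varepsilon$.

Choose $\theta$ so that $C_1\theta\le\delta/8$ and rounding to the grid changes $\Gamma_{ij}$ by less than $\delta/4$. Then choose $\varepsilon$ so that the second term is at most $\delta/8$. Non-neighbors have $|\hat\Gamma_{ij}|\le\delta/4$ by Theorem 3. A link of strength at least $\delta$ has $|\hat\Gamma_{ij}|>\delta/2$ at some grid point. ∎

**Remark 4.** Exhaustive search over $\mathcal F$ takes polynomial time, but the proof gives large constants and a large exponent. If $f$ ranges over a finite-dimensional linear space instead, the fitting step reduces to a linear system, as for a finite impulse response Wiener filter. No sample bound is claimed for that variant.

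## 6. Conclusion

The phase signature of [1] is the linear case of a symmetry under time reversal. Interactions through a common child respect this symmetry, so only true links can break it. For Gaussian inputs, nonlinearity removes the pathological cases of the linear test, and logarithmically many samples still suffice.

As in [1], the results concern the discretized model, so aliasing is not addressed. The inputs are assumed independent rather than merely uncorrelated. For non-Gaussian inputs, Theorem 2 is a statement about the law of the process, and a finite sample version remains open.
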